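# A SHORT PROOF OF EXISTENCE AND RELAXATION FOR A CLASS OF NONLINEAR CONTROL SYSTEMS WITH MEMORY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Existence proofs in optimal control usually have two parts: compactness of the trajectories, and a closure argument showing that a limit is admissible and costs no more. For the second part, Berkovitz [6] combined Mazur's theorem with Fatou's lemma; see also Cesari [8] and Ekeland–Temam [9]. Rockafellar [14] absorbed constraints into the cost by allowing it to be infinite. For the first part, when the evolution is driven by an m-dissipative operator with compact resolvent, the relevant methods are those of Hirano [10], Mitidieri–Vrabie [13] and Vrabie [15]. Avgerinos and Papageorgiou [1] studied the Lagrange problem for such an evolution, with the control acting through a Volterra term with $C^1$ kernel. Their main existence result, [1, Theorem 3.1], gives an optimal pair for a feasible problem with dynamics linear in the control and cost convex in it. The control constraints are convex, may depend on the state, and lie in a fixed weakly compact set.

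This paper gives a simpler proof of that theorem with no additional hypothesis. The proof in [1] obtains compactness from inequalities of Pachpatte and Brézis and the Arzelà–Ascoli theorem. It then passes to the limit three times: in the equation by lifting the operator to $L^2$, in the constraint by a convergence theorem for multifunctions, and in the cost by Young measures and Carathéodory approximation. We know of no later proof. One could shorten the original by quoting a compactness theorem and Balder's semicontinuity theorem [3], but the work would then lie in the quoted results.

None of those tools is used here. The proof rests on two short lemmas, both proved in full. The first shows directly that weakly convergent inputs give uniformly convergent trajectories, by bounded convergence in the energy inequality. The second is an inequality at a single instant of time. One application of it identifies the limit input, verifies the constraint and bounds the cost. The ingredients are classical and are credited where they occur; our contribution is this way of combining them.

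Section 3 contains the whole proof. In Section 4 the existence of relaxed optimal controls becomes a special case of it. Section 5 recovers the density and relaxation theorems of [1], assuming, as is done there, Lipschitz dynamics, state-independent constraints and, for the values, a continuous cost. Section 6 gives an example.

## 2. Preliminaries

Let $T=[0,b]$, with the Lebesgue $\sigma$-field. Let $X$ be a real separable Banach space with uniformly convex dual. Then $X$ is reflexive, and its duality map $F:X\to X^*$, defined by $\langle F(x),x\rangle=\|x\|^2=\|F(x)\|^2$, is single valued and norm continuous. Let $Y$ be a separable reflexive Banach space, and let $W\subseteq Y$ be nonempty, convex and weakly compact. A subscript $w$ indicates the weak topology, so $W_w$ is compact and metrizable. We write $L^p(X)$ for $L^p(T,X)$.

An operator $A:D(A)\subseteq X\to2^X$ is *m-dissipative* if $I-A$ is onto and $\langle F(x-\hat x),y-\hat y\rangle\le0$ whenever $y\in Ax$ and $\hat y\in A\hat x$. For such an operator we need only the basic well-posedness theory of
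$$\dot x(t)\in Ax(t)+g(t),\qquad x(0)=x_0. \tag{1}$$
It goes back to Kato [12] and Bénilan [5] and involves no compactness. See [4, Chapter III]; the estimates are also stated in [7, Proposition 2.1].

**(E1)** For $x_0\in\overline{D(A)}$ and $g\in L^1(X)$, problem (1) has a unique integral solution $x\in C(T,X)$. Solutions $x,\hat x$ with forcing terms $g,\hat g$ satisfy
$$\|x(t)-\hat x(t)\|\le\|x(0)-\hat x(0)\|+\int_0^t\|g-\hat g\|\,ds, \tag{2}$$
$$\|x(t)-\hat x(t)\|^2\le\|x(0)-\hat x(0)\|^2+2\int_0^t\langle F(x-\hat x),g-\hat g\rangle\,ds. \tag{3}$$

**(E2)** A strong solution, meaning an absolutely continuous function that satisfies (1) a.e., is an integral solution. If $x_0\in D(A)$ and $g\in W^{1,1}(T,X)$, the integral solution is strong.

By *tail weights* we mean numbers $\alpha_{nk}\ge0$ such that, for each $n$, only finitely many are nonzero, $\alpha_{nk}=0$ for $k<n$, and $\sum_k\alpha_{nk}=1$. Terms of weight zero are omitted from sums. Two consequences of the Hahn–Banach theorem will be used, for a Banach space $Z$.

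- If $z_n\rightharpoonup z$ in $L^2(Z)$, there are tail weights with $\sum_k\alpha_{nk}z_k(t)\to z(t)$ a.e. This is Mazur's theorem, followed by passage to a subsequence.
- A convex lower semicontinuous (l.s.c.) function $Z\to(-\infty,+\infty]$ is the supremum of its continuous affine minorants.

We also recall Aumann's selection theorem [16]: a measurable subset of $T\times W$ with almost all sections nonempty contains, up to a null set of times, the graph of a measurable function. It is not needed for Theorem 3.1.

## 3. Existence of optimal controls

The problem is
$$\left\{\begin{aligned}
&J(x,u)=\int_0^bL(t,x(t),u(t))\,dt\to\inf=m,\\
&\dot x(t)\in Ax(t)+\int_0^tK(t-s)f(s,x(s),u(s))\,ds,\qquad x(0)=x_0,\\
&u(t)\in U(t,x(t))\ \text{a.e.},\qquad u\ \text{measurable}.
\end{aligned}\right.\tag{$*$}$$
Trajectories are integral solutions, and $P(x_0)$ denotes the set of admissible pairs $(x,u)$. In the following hypotheses a fixed null set of times may be disregarded.

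**H(A):** $A$ is m-dissipative, $(I-A)^{-1}$ maps bounded sets to relatively compact sets, and $x_0\in\overline{D(A)}$.

**H(K):** $K\in C^1(T,\mathcal L(X))$.

**H(f):** $f:T\times X\times W\to X$ satisfies:
1. $f(\cdot,x,u)$ is measurable;
2. $f(t,\cdot,\cdot)$ is continuous from $X\times W_w$ to $X_w$;
3. $\|f(t,x,u)\|\le a(t)(1+\|x\|)$, with $a\in L^2_+$.

**H(U):** $U(t,x)\subseteq W$, and $\{(x,u):u\in U(t,x)\}$ is closed in $X\times W_w$.

**H(L):** $L:T\times X\times W\to(-\infty,+\infty]$ satisfies:
1. $L$ is measurable;
2. $L(t,\cdot,\cdot)$ is l.s.c. on $X\times W_w$;
3. for each $R$ there is $\psi_R\in L^1_+$ with $L(t,x,u)\ge-\psi_R(t)$ whenever $\|x\|\le R$.

**H(C):** $U(t,x)$ is convex, $f(t,x,\cdot)$ is affine, and $L(t,x,\cdot)$ is convex.

**H$_\alpha$:** Some admissible pair has finite cost.

These hypotheses follow from those of [1, Theorem 3.1]. There $f(t,x,u)=B(t,x)u$, where $B(t,x)\in\mathcal L(Y,X)$ is measurable in $t$, has a growth bound of the type H(f)(3), and has an adjoint that is strongly continuous in $x$. If $x_k\to x$ and $u_k\rightharpoonup u$, then $\langle B(t,x_k)^*x^*,u_k\rangle\to\langle B(t,x)^*x^*,u\rangle$ for every $x^*\in X^*$, which is H(f)(2). The lower bound $\psi_1(t)+\psi_2(t)\|x\|+\psi_3(t)\|u\|$ imposed there on $L$, with integrable coefficients, gives H(L)(3) because $W$ is bounded. The remaining conditions on $A,K,U,L$ are assumed there as they stand.

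The proof in [1] works with strong solutions and uses $x_0\in D(A)$. For such $x_0$, our trajectories are exactly the strong solutions, by (E2) and the next paragraph.

For $v\in L^1(X)$, let $g(t)=(K*v)(t)=\int_0^tK(t-s)v(s)\,ds$. Fubini's theorem shows that $g\in W^{1,1}(T,X)$, with $g(0)=0$ and $\dot g=K(0)v+K'*v$. Hence
$$\|g(t)\|\le\int_0^t\|\dot g\|\,ds\le\kappa\int_0^t\|v\|\,ds,\qquad\kappa=\|K(0)\|+\int_0^b\|K'\|\,ds. \tag{4}$$
Let $Gv$ be the solution of (1) with $g=K*v$. The dynamics of $(*)$ then read $x=G\big(f(\cdot,x,u)\big)$. By (2) and (4),
$$\|Gv(t)-G\hat v(t)\|\le b\kappa\int_0^t\|v-\hat v\|\,ds. \tag{5}$$

**Lemma 3.1.** *If* H(A) *and* H(K) *hold and $v_n\rightharpoonup v$ in $L^2(X)$, then $Gv_n\to Gv$ in $C(T,X)$.*

*Proof.* By (2), moving $x_0$ by $\varepsilon$ moves all of $Gv_n$ and $Gv$ by at most $\varepsilon$. We may therefore assume $x_0\in D(A)$ and choose $y_0\in Ax_0$. Put $x_n=Gv_n$, $x=Gv$, $g_n=K*v_n$, $g=K*v$ and $N=\kappa\sup_n\|v_n\|_1$.

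Use (2) to compare $x_n$ with its translate, and then with the constant $x_0$, which solves (1) with forcing $-y_0$. By (4), for $0\le t<t+h\le b$,
$$\|x_n(t+h)-x_n(t)\|\le\int_0^h\|g_n+y_0\|\,ds+\int_0^t\|g_n(s+h)-g_n(s)\|\,ds\le(\|y_0\|+2N)h.$$
So $x_n$, $\dot x_n$ and $g_n$ are bounded in $L^\infty(X)$. By (E2),
$$x_n(t)=(I-A)^{-1}\big(x_n(t)-\dot x_n(t)+g_n(t)\big)\quad\text{a.e.}$$
Thus a single compact set $C$ contains $x_n(t)$ for all $n$ and almost all $t$.

For each $t$ we have $g_n(t)-g(t)\rightharpoonup0$, because $v\mapsto(K*v)(t)$ is bounded and linear. A weakly null sequence tends to zero uniformly on compact subsets of $X^*$, in particular on $F(C-x(t))$. Now (3) and bounded convergence give
$$\|x_n-x\|_\infty^2\le2\int_0^b\big|\langle F(x_n(t)-x(t)),g_n(t)-g(t)\rangle\big|\,dt\to0.\qquad\blacksquare$$

**Lemma 3.2.** *Let $Z$ be a reflexive Banach space. Let $\ell:X\times Z\to(-\infty,+\infty]$ be sequentially l.s.c. on $X\times Z_w$ and convex in its second variable. Suppose that $y_k\to y$ in $X$, that $(z_k)$ is bounded in $Z$, and that $\sum_k\alpha_{nk}z_k\to z$ for some tail weights. Then*
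$$\ell(y,z)\le\liminf_n\sum_k\alpha_{nk}\,\ell(y_k,z_k).$$

*Proof.* Let $\varphi$ be a continuous affine minorant of $\ell(y,\cdot)$. Choose a subsequence that realizes the following lower limit and along which $z_k$ converges weakly, say to $z'$. Then
$$\liminf_k\big[\ell(y_k,z_k)-\varphi(z_k)\big]\ge\ell(y,z')-\varphi(z')\ge0.$$
Since $\varphi$ is affine, averaging gives
$$\liminf_n\sum_k\alpha_{nk}\,\ell(y_k,z_k)\ge\lim_n\varphi\Big(\sum_k\alpha_{nk}z_k\Big)=\varphi(z).$$
Take the supremum over $\varphi$. $\blacksquare$

**Theorem 3.1.** *If* H(A), H(K), H(f), H(U), H(L), H(C) *and* H$_\alpha$ *hold, then some $(x,u)\in P(x_0)$ satisfies $J(x,u)=m$. Moreover, the trajectories of any minimizing sequence have a subsequence converging in $C(T,X)$ to an optimal trajectory.*

*Proof.* Let $(x_n,u_n)$ be a minimizing sequence, and put
$$v_n(t)=f(t,x_n(t),u_n(t)),\qquad r_n(t)=L(t,x_n(t),u_n(t)).$$
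These functions are measurable, the first by H(f) and Pettis' theorem. Since $x_n=Gv_n$, inequality (5) gives
$$\|x_n(t)\|\le\|G0\|_\infty+b\kappa\int_0^ta(s)(1+\|x_n(s)\|)\,ds.$$
By Gronwall's lemma, $\|x_n\|_\infty\le R$ with $R$ independent of $n$. Hence $\|v_n(t)\|\le(1+R)a(t)$ and $r_n\ge-\psi_R$.

Pass to a subsequence with $(u_n,v_n)\rightharpoonup(u,v)$ in the reflexive space $L^2(Y\times X)$. By Lemma 3.1, $x_n\to x:=Gv$ uniformly. Choose tail weights with
$$\sum_k\alpha_{nk}(u_k(t),v_k(t))\to(u(t),v(t))\quad\text{a.e.},$$
and put $r=\liminf_n\sum_k\alpha_{nk}r_k$. Fatou's lemma gives $\int_0^br\,dt\le m<\infty$, so $r$ is finite a.e.

For fixed $t$, define a function on $X\times(Y\times X)$ by
$$\ell_t\big(y,(p,q)\big)=\begin{cases}L(t,y,p)&\text{if }p\in U(t,y)\text{ and }q=f(t,y,p),\\+\infty&\text{otherwise.}\end{cases}$$
It is sequentially l.s.c. on $X\times(Y\times X)_w$ by H(U), H(f)(2) and H(L)(2). It is convex in $(p,q)$ by H(C). For almost every $t$, the sequence $(u_k(t),v_k(t))$ is bounded and $\ell_t\big(x_k(t),(u_k(t),v_k(t))\big)=r_k(t)$. Lemma 3.2 therefore yields
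$$\ell_t\big(x(t),(u(t),v(t))\big)\le r(t)<\infty\quad\text{a.e.}$$
By the definition of $\ell_t$, this says that for almost every $t$,
$$u(t)\in U(t,x(t)),\qquad v(t)=f(t,x(t),u(t)),\qquad L(t,x(t),u(t))\le r(t).$$
As $x=Gv$, the first two statements give $(x,u)\in P(x_0)$. The third gives $J(x,u)\le m$. $\blacksquare$

REMARKS. (1) The idea that a compact resolvent suffices when the forcing is regular in time comes from the existence theory in [10], [13], [15], and it is also used in [1]. Using (3) to handle weakly convergent forcing terms is standard; see [15]. Lemma 3.2 is a form of Cesari's property (Q) [8]. Its combination with Mazur's theorem and Fatou's lemma follows [6] and [9, Chapter VIII], and the infinite penalty in $\ell_t$ is the device of [14].

(2) Remark (2) in Section 3 of [1] asks whether linearity in the control can be replaced by convexity of an orientor field. The same proof shows that it can. Suppose that $U$ has measurable graph, and replace H(C) by convexity of the sets
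$$Q(t,y)=\{(f(t,y,p),\rho)\in X\times\mathbb R:\ p\in U(t,y),\ \rho\ge L(t,y,p)\}.$$
Construct $x,v,r$ as above, but now take
$$\ell_t(y,q)=\min\{L(t,y,p):p\in U(t,y),\ f(t,y,p)=q\},\qquad\min\emptyset=+\infty.$$
Because $W_w$ is compact, the minimum over a nonempty set is attained and $\ell_t$ is sequentially l.s.c. on $X\times X_w$. The epigraph of $\ell_t(y,\cdot)$ is $Q(t,y)$, so Lemma 3.2 gives $\ell_t(x(t),v(t))\le r(t)<\infty$ a.e. Hence the measurable set
$$\{(t,p):p\in U(t,x(t)),\ f(t,x(t),p)=v(t),\ L(t,x(t),p)\le r(t)\}$$
has almost all sections nonempty. Aumann's theorem provides a measurable selection, and this is an optimal control.

## 4. Relaxed problem

We now drop H(C). Let $\mathcal M$ be the set of probability measures on $W_w$. It is convex, and it is compact and metrizable in the narrow topology. For $\mu\in\mathcal M$ put
$$f_r(t,x,\mu)=\int_Wf(t,x,z)\,\mu(dz),\qquad L_r(t,x,\mu)=\int_WL(t,x,z)\,\mu(dz),$$
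and let $\Sigma(t,x)=\{\mu\in\mathcal M:\mu(U(t,x))=1\}$.

The relaxed problem $(*)_r$ is $(*)$ with $f_r,L_r,\Sigma$ in place of $f,L,U$. Its controls are measurable maps $\lambda:T\to\mathcal M$. We write $J_r$, $m_r$ and $P_r(x_0)$ for its cost, value and set of admissible pairs. Dirac measures embed $P(x_0)$ in $P_r(x_0)$, so $m_r\le m$. The next result contains [1, Theorem 4.1].

**Theorem 4.1.** *If* H(A), H(K), H(f) *and* H(U) *hold, then the relaxed trajectories form a compact subset of $C(T,X)$. If* H(L) *and* H$_\alpha$ *also hold, then $(*)_r$ has a solution.*

*Proof.* Let $(\phi_j)$ be dense in the unit ball of $C(W_w)$. The map $\mu\mapsto(2^{-j}\int\phi_j\,d\mu)_{j\ge1}$ is affine, continuous and injective. It identifies $\mathcal M$ with a norm compact convex subset of $\ell^2$, on which the weak and norm topologies agree. We check the hypotheses of Theorem 3.1 with $(\ell^2,\mathcal M)$ in place of $(Y,W)$.

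H(C) holds by construction, and the bounds and feasibility are inherited. Measurability of $L_r$ and of $\langle x^*,f_r\rangle$ follows from the monotone class theorem. That of $f_r$ then follows from Pettis' theorem.

Let $x_k\to x$ in $X$ and $\mu_k\to\mu$ in $\mathcal M$. Then $\delta_{x_k}\otimes\mu_k\to\delta_x\otimes\mu$ narrowly on the compact metrizable space $\{x,x_1,x_2,\dots\}\times W_w$. By the portmanteau theorem,
$$\int_Wh(x,z)\,\mu(dz)\le\liminf_k\int_Wh(x_k,z)\,\mu_k(dz)$$
for every l.s.c. $h:X\times W_w\to(-\infty,+\infty]$. The choice $h=L(t,\cdot,\cdot)$ gives H(L)(2), and $h=\pm\langle x^*,f(t,\cdot,\cdot)\rangle$ gives H(f)(2). Taking $h=0$ on the graph of $U(t,\cdot)$ and $h=1$ elsewhere gives H(U).

Theorem 3.1 now yields a solution of $(*)_r$. For the compactness assertion take $L=0$, so that every sequence in $P_r(x_0)$ is minimizing. $\blacksquare$

## 5. Relaxation theorems

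To approximate relaxed pairs by ordinary ones we strengthen the hypotheses. The three conditions below follow from H(f)″, H(U)′ and H(L)′ of [1], respectively.

**H(f)⁺:** H(f) holds, and $\|f(t,x,u)-f(t,\hat x,u)\|\le\eta(t)\|x-\hat x\|$ for $u\in U(t)$, with $\eta\in L^1_+$.

**H(U)⁺:** $U(t,x)=U(t)$ is a nonempty weakly closed subset of $W$, independent of $x$, and $U$ has measurable graph.

**H(L)⁺:** $L$ is measurable in $t$ and continuous on $X\times W_w$. For each $R$ there is $\psi_R\in L^1_+$ with $|L(t,x,u)|\le\psi_R(t)$ whenever $\|x\|\le R$.

The following chattering lemma is classical; see Warga [17] and Balder [2]. We prove it by the familiar device of fast periodic oscillation, with a random phase to handle null sets. We use the randomization lemma [11, Lemma 3.22]: for measurable $\lambda:T\to\mathcal M$, there is a measurable $\xi:T\times[0,1)\to W$ such that $\xi(t,\cdot)$ carries Lebesgue measure to $\lambda(t)$ for each $t$.

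**Lemma 5.1.** *If* H(U)⁺ *holds and $\lambda:T\to\mathcal M$ is measurable with $\lambda(t)(U(t))=1$ a.e., then there are measurable $u_n$ with $u_n(t)\in U(t)$ a.e. and*
$$\int_0^bh(t,u_n(t))\,dt\to\int_0^b\!\!\int_Wh(t,z)\,\lambda(t)(dz)\,dt\qquad\text{for all }h\in L^1(T,C(W_w)). \tag{6}$$

*Proof.* Take $\xi$ as above and identify $[0,1)$ with $S=\mathbb R/\mathbb Z$. For $\phi\in L^1(T\times S)$ put
$$R_n\phi(\theta)=\int_0^b\phi(t,nt+\theta)\,dt.$$
By Fubini's theorem, $R_n:L^1(T\times S)\to L^1(S)$ has norm at most one. If $\phi(t,\theta)=p(t)e^{2\pi ik\theta}$ with $p\in L^1$ and $k\in\mathbb Z$, the Riemann–Lebesgue lemma shows that $R_n\phi$ tends in $L^1(S)$ to the constant $\iint\phi$. Such functions span a dense subspace, so the same holds for every $\phi$.

Apply this to $\phi_j(t,\theta)=h_j(t,\xi(t,\theta))$, where $(h_j)$ is dense in $L^1(T,C(W_w))$. Along a diagonal subsequence, $R_n\phi_j(\theta)\to\iint\phi_j$ for all $j$ and almost all $\theta$. By Fubini's theorem, almost every $\theta$ also satisfies $\xi(t,nt+\theta)\in U(t)$ for all $n$ and almost all $t$.

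Fix a $\theta$ with both properties, and put $u_n(t)=\xi(t,nt+\theta)$ along that subsequence. Then (6) holds for each $h_j$, and by density for every $h$. $\blacksquare$

**Theorem 5.1.** *If* H(A), H(K), H(f)⁺ *and* H(U)⁺ *hold and $(x,\lambda)\in P_r(x_0)$, then there are $(x_n,u_n)\in P(x_0)$ satisfying* (6) *with $x_n\to x$ in $C(T,X)$. The set of relaxed trajectories is the closure in $C(T,X)$ of the set of ordinary ones.*

*Proof.* Give $C(T,X)$ the equivalent norm
$$|y|=\max_{t\in T}\ \exp\Big(-2b\kappa\int_0^t\eta\,ds\Big)\|y(t)\|.$$
This is Bielecki's weighting, which is also used in [1]. For any measurable selection $u$ of $U$, inequality (5) shows that the map $\Phi_u(y)=G\big(f(\cdot,y,u)\big)$ is $\tfrac12$-Lipschitz for $|\cdot|$. Its unique fixed point is the trajectory of $u$.

Take $u_n$ from Lemma 5.1, with trajectories $x_n$. Apply (6) to $h(t,z)=\langle p(t),f(t,x(t),z)\rangle$ with $p\in L^2(X^*)$. This shows that $f(\cdot,x,u_n)\rightharpoonup f_r(\cdot,x,\lambda)$ in $L^2(X)$, so $\Phi_{u_n}(x)\to x$ by Lemma 3.1. Since
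$$|x_n-x|\le\tfrac12|x_n-x|+|\Phi_{u_n}(x)-x|,$$
we obtain $x_n\to x$. Finally, the set of relaxed trajectories contains the ordinary ones and is closed by Theorem 4.1. $\blacksquare$

**Theorem 5.2.** *If* H(A), H(K), H(f)⁺, H(U)⁺ *and* H(L)⁺ *hold, then the pairs in Theorem 5.1 satisfy $J(x_n,u_n)\to J_r(x,\lambda)$. Problem $(*)_r$ has a solution and $m=m_r$. Every solution of $(*)_r$ is the limit, in the sense of Theorem 5.1, of a minimizing sequence for $(*)$.*

*Proof.* Since $W_w$ is compact, $\max_{z\in W}|L(t,x_n(t),z)-L(t,x(t),z)|\to0$ a.e. Dominated convergence gives
$$J(x_n,u_n)-\int_0^bL(t,x(t),u_n(t))\,dt\to0.$$
By (6), the last integral tends to $J_r(x,\lambda)$. This proves the first assertion. It implies $m\le m_r$, and hence $m=m_r$.

By Aumann's theorem, $U$ has a measurable selection. With its trajectory it forms a pair of finite cost, so H$_\alpha$ holds and Theorem 4.1 supplies a solution of $(*)_r$. The last assertion follows by applying the first to any such solution. $\blacksquare$

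REMARK. These results contain Theorems 4.2, 5.1 and 5.2 of [1]. They also give Theorem 5.3 of [1] under the Lipschitz condition. That condition is absent from its printed statement but is assumed in both theorems from which it is deduced there.

## 6. Example

Consider a string with fixed ends, controlled through a memory term:
$$y_{tt}(t,z)=y_{zz}(t,z)+\int_0^tk(t-s)\,\sigma(y(s,z))\,u(s,z)\,ds,\qquad0<z<1.$$
Here $k\in C^1(T)$, and $\sigma$ is continuous with at most linear growth. The state is $x=(y,y_t)\in X=H_0^1(0,1)\times L^2(0,1)$, and $Y=L^2(0,1)$. Fix $x_d\in X$ and an upper semicontinuous $\rho:X\to[0,\infty)$. Set
$$W=\{u:|u|\le1\text{ a.e.}\},\qquad U(t,x)=\{u\in W:\|u\|_2\le\rho(x)\},$$
$$L(t,x,u)=\|x-x_d\|^2+\|u\|_2^2.$$

The operator $A(y,p)=(p,y'')$ is skew-adjoint on $(H^2\cap H^1_0)\times H_0^1$, and this domain embeds compactly in $X$. So H(A) holds for every $x_0\in X$. Take $K=kI$ and $f(t,(y,p),u)=(0,\sigma(y)u)$. Convergence in $H_0^1(0,1)$ implies uniform convergence, which together with the growth of $\sigma$ gives H(f). Hypotheses H(K), H(U), H(L) and H(C) are immediate, and $u=0$ gives H$_\alpha$.

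By Theorem 3.1, an optimal control exists for all initial data of finite energy. Its trajectory is a strong solution when $x_0\in D(A)$.
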